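# Empirical conditional mutual information when conditional independence holds

Claude

*Autonomous unpublished manuscript*

## Summary

A convenient way to screen predictors is to fit one Dirichlet process mixture and retain each predictor whose empirical conditional mutual information with the response is positive with high posterior probability. We ask what this rule does to an irrelevant predictor. For data from a Gaussian linear model with $p$ predictors and known scales, we show that the posterior of the empirical conditional mutual information, divided by $p\log\log n/(2n)$, converges to a generalized Dickman distribution with an explicit parameter. The limit is strictly positive exactly when the base measure gives mass to slopes outside a critical ellipsoid. In that case the rule selects every irrelevant predictor with probability tending to one. We find the sharp threshold that restores consistent selection. The failure requires infinitely many components: under any fixed truncation of the prior, the posterior probability does not tend to one.

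## 1. Introduction

A procedure for detecting dependence between a response $Y$ and a predictor $X_j$, given the other predictors $X_{-j}$, must also be judged by what it reports when there is none. Kunihama & Dunson (2014) draw a joint density from a nonparametric posterior, average its pointwise conditional mutual information over the observations, and select $X_j$ if this average is positive with posterior probability above 0.95. They prove that the posterior of the average concentrates at the true conditional mutual information, so relevant predictors are eventually selected. For an irrelevant predictor the true value is zero, and concentration says nothing about the sign.

There is reason to expect an error rate of 5%. The average is a normalized log-likelihood ratio, and in regular parametric problems the posterior probability that such a ratio favours the null approximates a $p$-value (Dempster, 1997; Aitkin, 1997). We know of no corresponding result for this rule. Later Bayesian approaches use the posterior of the conditional mutual information itself (Saad & Mansinghka, 2016) or Pólya tree Bayes factors (Teymur & Filippi, 2019).

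The closest theory concerns mixtures fitted to data with few components. Miller & Harrison (2013) show that Dirichlet process mixtures retain superfluous clusters. For location mixtures, Ascolani (2026), building on Hairault et al. (2022), bounds the superfluous weight by $n^{-1/2+\delta}$ and uses a contraction rate for the density that is parametric up to a power of $\log n$. These bounds are too coarse to determine a sign. In the frequentist literature, the likelihood ratio for homogeneity diverges at rate $\log\log n$ when component means are unbounded (Hartigan, 1985; Liu & Shao, 2004). Mixtures with infinite Fisher information are studied by Li et al. (2009) and, for one fixed contaminating density, by Battey et al. (2024).

In this article, we obtain the exact rate and the limit law of the posterior under conditional independence, for priors covered by the consistency theory of Kunihama & Dunson. Although the parameter space is compact, the posterior can create small regression components that fit chance clusters of extreme observations. These components make the response depend on every predictor, and the same observations then confirm the dependence. The error rate tends to 100%.

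## 2. Inference under conditional independence

### 2.1. Empirical conditional mutual information

Let $D_n$ consist of $n$ independent observations of $(Y,X)\in\mathbb R\times\mathbb R^p$ from $P_0$, with density $f_0$ and empirical measure $P_n$. For a joint density $f$ with distribution $P_f$, put

$$
f_j^*(y,x)=f(y\mid x_{-j})f(x),\qquad \zeta_j(f,P)=\int\log(f/f_j^*)\,dP .
$$

Writing $KL(f,g)=\int f\log(f/g)$, the conditional mutual information under $f$ is $\zeta_j(f,P_f)=KL(f,f_j^*)$. Its empirical version $\zeta_j(f,P_n)$ can have either sign. The rule under study selects $X_j$ when

$$
\Pi\{\zeta_j(f,P_n)>0\mid D_n\}>0.95. \tag{1}
$$

### 2.2. Encompassing model

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $\tilde x=(1,x^{\rm T})^{\rm T}$. The model is

$$
f(y,x)=\int\phi_\sigma(y-\tilde x^{\rm T}\beta)\prod_{j=1}^p\phi_{\tau_j}(x_j-\mu_j)\,Q(d\beta,d\mu),\qquad Q\sim{\rm DP}(\alpha G). \tag{2}
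$$

*Condition 1.* The true density is a single kernel in (2), with parameter $(\beta^0,\mu^0)$, and the scales $\sigma,\tau_1,\ldots,\tau_p$ are fixed at their true values.

*Condition 2.* The distribution $G$ has compact support and a bounded Lebesgue density, which is bounded away from zero near $(\beta^0,\mu^0)$.

We call $X_j$ irrelevant if $\beta_j^0=0$. Our conditions are a special case of those in Lemma 1 of Kunihama & Dunson (2014), which gives, for every $\delta>0$,

$$
\Pi\{\max_j|\zeta_j(f,P_n)-\zeta_j(f_0,P_0)|<\delta\mid D_n\}\to1\quad\text{almost surely}. \tag{3}
$$

Define standardized slopes $b_j=\tau_j(\beta_j-\beta_j^0)/\sigma$ for $j=1,\ldots,p$, and let $\lambda\ge1$ solve $\lambda+1/\lambda=2+|b|^2$. The scale and shape of the limit are given by

$$
L_n=\frac p2\log\log n,\qquad \kappa=\alpha\int_{|b|^2>1/2}\Big(1-\frac1\lambda\Big)\,dG .
$$

Kernels with $|b|^2>1/2$, or equivalently $\lambda>2$, have infinite chi-squared divergence from $f_0$.

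### 2.3. Limit theory

Let $W_\kappa$ have the generalized Dickman distribution,

$$
E(e^{-tW_\kappa})=\exp\Big(-\kappa\int_0^1\frac{1-e^{-tu}}u\,du\Big).
$$

Thus $W_0=0$. For $\kappa>0$ the distribution has a positive density on $(0,\infty)$, and ${\rm pr}(W_\kappa\le u)=(e^{-\gamma_E}u)^\kappa/\Gamma(1+\kappa)$ for $0\le u\le1$, where $\gamma_E$ is Euler's constant (Arratia et al., 2003, Ch. 4).

**Theorem 1.** *Suppose Conditions 1 and 2 hold.*

*(i) The posterior distribution of $nKL(f,f_0)/L_n$ converges weakly to that of $W_\kappa$, in probability.*

*(ii) For every irrelevant $X_j$, every $\delta>0$, and both $P=P_n$ and $P=P_f$,*

$$
\Pi\{|\zeta_j(f,P)-KL(f,f_0)|>\delta L_n/n\mid D_n\}\to0\quad\text{in probability}.
$$

*In particular, the posterior distribution of $n\zeta_j(f,P_n)/L_n$ converges weakly to that of $W_\kappa$, in probability.*

The proof is in Appendices 1 and 2. By part (ii), when $\kappa>0$ essentially all the error in a posterior draw is reported as conditional dependence, simultaneously for all irrelevant predictors.

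Informally, a component with $\lambda>2$ and small weight is visible only in a patch of bounded diameter on the sphere of radius $(2\log n)^{1/2}$, at the edge of the data. Its slope determines the patch. There are about $e^{L_n}$ patches, so chance supplies one that fits the component whenever its information $J$, its contribution to $nKL(f,f_0)$, is below $L_n$. Under the prior, these informations form approximately a Poisson process with intensity $\kappa\,dJ/J$. The posterior deletes the points above $L_n$ and keeps the rest, whose sum is distributed as $L_nW_\kappa$.

### 2.4. Variable selection

Consider the rule that selects $X_j$ when

$$
\Pi\{\zeta_j(f,P_n)>c_nL_n/n\mid D_n\}>0.95, \tag{4}
$$

and let $q_\kappa$ be the 0.05 quantile of $W_\kappa$.

**Corollary 1.** *Suppose Conditions 1 and 2 hold.*

*(i) If $\kappa>0$ and $\limsup c_n<q_\kappa$, then (4) selects all $p$ predictors with probability tending to one. This applies in particular to rule (1).*

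*(ii) If $\liminf c_n>q_\kappa$ and $c_nL_n/n\to0$, then (4) selects exactly the relevant predictors with probability tending to one.*

This follows from Theorem 1 for irrelevant predictors and from (3) for relevant ones. Likewise, when $\kappa>0$, an equal-tailed credible interval for $\zeta_j(f,P_n)$ of any fixed level covers the true value zero with probability tending to zero.

Although $\kappa$ depends on $\beta^0$, it is always less than $\alpha$. Since $W_\alpha$ is the sum of independent copies of $W_\kappa$ and $W_{\alpha-\kappa}$, we have $q_\alpha>q_\kappa$. Hence $c_n=q_\alpha$ always gives consistent selection under our conditions. No smaller constant does so for every $G$, because $\kappa$ can be arbitrarily close to $\alpha$. For example, $q_1=0.05e^{\gamma_E}\approx0.089$.

## 3. Restricted and truncated priors

Theorem 1 does not determine the sign when $\kappa=0$. Nor does it cover the truncation $Q=\sum_{h=1}^H\pi_h\delta_{(\beta_h,\mu_h)}$, in which the atoms are drawn from $G$ and $\pi_h=V_h\prod_{l<h}(1-V_l)$, with $V_h\sim{\rm Be}(1,\alpha)$ for $h<H$ and $V_H=1$. The next theorem shows that both cases behave differently.

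**Theorem 2.** *Suppose Conditions 1 and 2 hold, and either (a) $|b|^2<1/2$ throughout the support of $G$, or (b) the Dirichlet process is truncated at a fixed $H\ge2$. Then, for every irrelevant $X_j$,*

$$
1/\Pi\{\zeta_j(f,P_n)<0\mid D_n\}=O_P(1).
$$

The proof is in Appendix 3. Thus the constant $1/2$ is sharp, and for $\kappa>0$ no fixed truncation reproduces the limiting posterior probability of the Dirichlet process. Theorem 2 does not assert that rule (1) has level 0.05.

The rate $\log\log n$ is slow, and these results do not conflict with the small error rates that Kunihama & Dunson report at $n=100$. Their simulations also use truncation, random scales and spike-and-slab slopes. We do not treat the last two features, and Corollary 1(ii) is proved only for the Gaussian truth in Condition 1.

## Appendix 1

### Notation and elementary bounds

Replace each $x_k$ by $(x_k-\mu_k^0)/\tau_k$ and $y$ by $(y-\tilde x^{\rm T}\beta^0)/\sigma$. This leaves $\zeta_j$ unchanged when $\beta_j^0=0$. Fix such a $j$ and write $f^*=f_j^*$; the proof of Theorem 1(i) does not require one to exist. Now $f_0$ is the standard normal density of $w=(x,y)$, and the kernels are

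$$
k_\theta(w)=\phi(y-a-b^{\rm T}x)\prod_k\phi(x_k-m_k),\qquad \theta=(a,b,m)\in\Theta\subset\mathbb R^D .
$$

Here $D=2p+1$ and $\Theta$ is the support of the transformed $G$. Put $K_\theta=k_\theta/f_0$, $\Theta_0=\{\theta\in\Theta:\lambda\le3/2\}$ and $\Theta_1=\Theta\setminus\Theta_0$.

The kernel $k_\theta$ is normal with mean $\xi=(m,a+b^{\rm T}m)$ and covariance eigenvalues $\lambda,1/\lambda,1,\ldots,1$. On $\Theta_1$, its leading eigenvector is

$$
v=\pm(b/|b|,\lambda^{1/2})/(1+\lambda)^{1/2},
$$

with the sign chosen so that $v^{\rm T}\xi\ge0$. Put $\gamma=\lambda/(\lambda-1)$ and fix $\eta>0$ with $1+3\eta\le\min(2,\inf_\Theta\gamma)$.

Throughout, $n$ is large, $Pg=\int g\,dP$, and $c,C$ are positive constants that may change from line to line. Set

$$
L=L_n,\qquad A=\exp(L^{1/8}),\qquad r_n=(2\log n)^{1/2}.
$$

A quantity is *negligible* if it is uniformly $O(L^{-k})$ for every $k$. Thus $1/A$ is negligible, while $A^C=(\log n)^{o(1)}$ and $r_n^p\asymp e^L$.

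Define

$$
h(u)=(1+u)\log(1+u)-u,\qquad \psi(u)=\min(u^2,u^{1+\eta}),\qquad \|g\|=\{nP_0\psi(|g|)\}^{1/2}.
$$

Since $\psi^{1/2}$ is concave, $\|\cdot\|$ is subadditive. Since $\psi$ is within a factor two of the convex function $\int_0^u\psi(t)\,dt/t$, conditional expectation under $P_0$ increases $\|\cdot\|$ by at most a constant factor. Using $\log(1+u)\le C\psi(u)/u$ and splitting according to whether $u'/u$ is small gives

$$
u\log(1+u')+u'\log(1+u)\le\delta\psi(u)+C_\delta\psi(u')\qquad(u,u'\ge0,\ \delta>0). \tag{A1}
$$

For a mixing measure $Q$, put

$$
N=N(Q)=\Big|\int\theta\,dQ\Big|+\int|\theta|^2dQ,\qquad F=f/f_0,\qquad \bar F=E_0(F\mid y,x_{-j}).
$$

Then $F^*=f^*/f_0=\bar F\,E_0(F\mid x)/E_0(F\mid x_{-j})$. From

$$
\log K_\theta=\theta^{\rm T}(y,yx,x)-\{(a+b^{\rm T}x)^2+|m|^2\}/2
$$

and Jensen's inequality, $F$ and $\bar F$ are at least $\exp\{-CN(1+|w|^2)\}$. Taylor expansion gives

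$$
|E_0(F\mid x)-1|+|E_0(F\mid x_{-j})-1|\le C\Big(\Big|\int m\,dQ\Big|+\int|m|^2dQ\Big)e^{C|x|}. \tag{A2}
$$

Let $\Omega=\{|w|\le(\log n)^{3/4}\}$. It follows that, whenever $n^{1/2}N\le CL^2$,

$$
\min(F,F^*)\ge1-n^{-1/3}\ \text{on }\Omega,\qquad \|(F^*-1)1_\Omega\|\le C\|\bar F-1\|+Cn^{1/2}N. \tag{A3}
$$

The measures with densities $f_0,f,f^*$ and $f_0K_\theta^{1+\eta}$ have uniformly Gaussian tails, and $|\log F|+|\log F^*|\le C(1+|w|^2)$. Hence $\Omega^c$ contributes $O(n^{-2})$ to each divergence or logarithmic moment below, and we omit these terms.

Let $M(w)=(y,yx,x,|w|^2)$. Direct calculation gives

$$
P_f(y,yx,x)=\int\theta\,dQ+O\Big(\int|\theta|^2dQ\Big),\qquad (P_f-P_0)|w|^2=\int(|\xi|^2+|b|^2)\,dQ\ge c\int|\theta|^2dQ .
$$

All moments of $M$ are bounded uniformly in $f$. Therefore, for every $k$,

$$
|(P_f-P_0)M|\ge cN,\qquad P_f^n\{n^{1/2}|(P_n-P_f)M|>t\}\le C_kt^{-k}. \tag{A4}
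$$

### A single component

For $0<s<1$ and $\theta\in\Theta_1$, define the information of the atom $(s,\theta)$ by

$$
J=J(s,\theta)=nP_0h(sK_\theta).
$$

Call $\theta\in\Theta_1$ *light* if $\lambda\le2-1/A$. Call it *heavy* if $\lambda\ge2+1/A$ and $\min(v^{\rm T}\xi,|v_1|,\ldots,|v_p|)\ge1/A$. By Condition 2, the rest of $\Theta_1$ has $G$-measure at most $C/A$.

Choose a 1-net of the sphere $|w|=r_n$ with at most $Ce^L$ points. For heavy $\theta$, let $w_\theta$ be a net point nearest to $r_nv$, and define the cell

$$
B_\theta=\{w:|w-w_\theta|\le A,\ \big||w|^2-r_n^2\big|\le A^2\}.
$$

Intersecting cells have $|v-v'|\le CA/r_n$, and $b$ is a Lipschitz function of $v$ on $\Theta_1$. Hence

$$
G\{\theta'\text{ heavy}:B_{\theta'}\cap B_\theta\ne\emptyset\}\le CA^pe^{-L}. \tag{A5}
$$

All cells lie in $B_*=\{|w|^2\ge r_n^2-A^2\}$, and $nP_0(B_*)\le e^{A^2}$.

**Lemma 1.** *(i) Uniformly on $\Theta_1$, we have $1\le\partial\log J/\partial\log s\le2$, $ns^2/3\le J\le Cns$ and $\|sK_\theta\|^2\asymp J$. For fixed $\theta$ with $\lambda>2$, $P_0h(sK_\theta)$ is regularly varying with index $\gamma$ as $s\to0$.*

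*(ii) If $\theta$ is light and $1\le J\le L^2$, then $|\log(n^{1/2}sK_\theta)|\le CA^4$ on $\{|w|\le A^2\}$, and $\|sK_\theta1_{|w|>A^2}\|$ is negligible.*

*(iii) If $\theta$ is heavy and $1\le J\le L^2$, then $|\log(sK_\theta)|\le CA^2$ on $B_\theta$, and*

$$
ns^2,\qquad\|sK_\theta1_{B_\theta^c}\|,\qquad\|sE_0(K_\theta\mid y,x_{-j})\|
$$

*are negligible.*

*Proof.* (i) The first two claims follow from $h\le uh'\le2h$, Jensen's inequality and $h(u)\le C\psi(u)\le Cu^{1+\eta}$.

Write $w=rv+w_\perp$ with $w_\perp\perp v$. Then $K_\theta=e^UK_\perp$, where the factors are independent under $P_0$ and

$$
U=\frac{(r+c_1)^2}{2\gamma}+c_2,\qquad -C(1+|w_\perp|^2)\le\log K_\perp\le C(1+|w_\perp|),\qquad P_0K_\perp=1 .
$$

Here $c_1=v^{\rm T}\xi/(\lambda-1)$ and $c_2$ are bounded. With $z=z(u)=\{2\gamma(u-c_2)\}^{1/2}$, the density of $U$ satisfies

$$
q(u)=\frac\gamma z\{\phi(z-c_1)+\phi(z+c_1)\},\qquad(\log q)'(u)=-\gamma+O(u^{-1/2}) \tag{A6}
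$$

uniformly as $u\to\infty$.

Put $u_s=\log(1/s)$. For small $s$, Jensen's inequality gives $J\ge nP_0h(se^U)\ge cnq(u_s)$. Also $\psi(sK_\theta)\le\psi(se^U)(1+K_\perp^2)$. On $\{U\le u_s\}$ we have $\psi(se^U)\le3h(se^U)$, and by (A6) the integral of $\psi(se^U)$ over $\{U>u_s\}$ is at most $Cq(u_s)$. Hence $\|sK_\theta\|^2\le CJ$. For $s$ bounded away from zero, both sides have order $n$.

By (A6), $e^U$ has a regularly varying tail of index $-\gamma$. So does $K_\theta$, by the lemma of Breiman (1965), because $K_\perp$ has all moments. For $1<\gamma<2$, Karamata's theorem applied to

$$
P_0h(sK_\theta)=\int_0^\infty\log(1+t)P_0(K_\theta>t/s)\,dt
$$

proves the last claim.

(ii) Here $k_\theta^2/f_0\le\exp\{-|w|^2/(4A)+C|w|+C\}$. Its integral is at most $e^{CA}$, and its integral over $\{|w|>A^2\}$ is at most $e^{-cA^3}$. Since $1\le J\le ns^2P_0K_\theta^2$, we have $e^{-CA}\le ns^2\le3L^2$. Both claims follow.

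(iii) By (i), $u_s\asymp\log n$. Since $2-\gamma\ge c/A$, (A6) gives

$$
\psi(se^u)q(u)\le e^{-c|u-u_s|/A}q(u_s)\qquad(u\ge u_1), \tag{A7}
$$

where $u_1$ is a large constant multiple of $A^2$. Take $u=u_1$ and use $q(u_1)\ge e^{-CA^2}$ and $nq(u_s)\le CL^2$. This yields

$$
ns^2\le\exp(CA^2-cA^{-1}\log n).
$$

Thus $ns^2$ is negligible, as is the contribution of $\{U\le u_1\}$ to $\|sK_\theta\|^2$. Integrating (A7) and using $J\ge1$ now gives $c/A\le nq(u_s)\le CL^2$. By (A6), $r_s=z(u_s)-c_1$ therefore satisfies $r_s^2=r_n^2+O(L)$.

Within $\{U>u_1\}$, three further sets contribute negligibly to $\|sK_\theta\|^2$. The first is $\{|U-u_s|>A^{3/2}\}$, by (A7). The second is $\{|w_\perp|>A^{1/2}\}$, by the bound on $K_\perp$. The third is the remaining part of $\{r<-c_1\}$, whose relative weight in (A6) is $e^{-2c_1z}\le e^{-cr_n/A}$. What is left has $r>0$, $|r^2-r_n^2|\le CA^{3/2}$ and $|w_\perp|\le A^{1/2}$, so it lies in $B_\theta$. Conversely, on $B_\theta$ we have $r>0$, $|w_\perp|\le A+1$ and $|r^2-r_s^2|\le CA^2$, which bounds $|\log(sK_\theta)|$.

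Finally, $|x_j|\ge r_n/A-A-1$ on $B_\theta$, so

$$
E_0(sK_\theta1_{B_\theta}\mid y,x_{-j})\le\exp(CA^2-cA^{-2}\log n).
$$

The mean of this function is at most $e^{CA^2}/n$, so its $\|\cdot\|$ is negligible. The same holds for the conditional expectation of $sK_\theta1_{B_\theta^c}$. ∎

### Prior mass near the truth

**Lemma 2.** *Let $Q^0\sim{\rm DP}(\alpha_0G_0)$, where $G_0$ satisfies Condition 2. Then ${\rm pr}\{N(Q^0)\le t\}\asymp t^{D+\alpha_0}$ for $0<t\le1$.*

*Proof.* For the lower bound, require the first stick-breaking weight to exceed $1-ct$ and its atom to lie within $ct$ of zero.

For the upper bound, represent $Q^0$ by a gamma process and divide by its largest jump $u$. Then $Q^0=(\delta_\vartheta+\nu')/(1+|\nu'|)$, where $|\nu'|$ denotes total mass and $\vartheta\sim G_0$ is independent of $\nu'$. Relative to Lebesgue measure times the Poisson law with intensity $\alpha_0s^{-1}ds\,dG_0$ on $0<s<1$, the pair $(u,\nu')$ has density proportional to $u^{\alpha_0-1}e^{-u(1+|\nu'|)}$. Hence $\nu'$ has bounded density, proportional to $(1+|\nu'|)^{-\alpha_0}$, and we may calculate under the Poisson law.

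On $\{k\le1+|\nu'|<k+1\}$, the event $N\le t$ forces $\vartheta$ into a ball of radius $(k+1)t$ determined by $\nu'$. It also forbids atoms of $\nu'$ with $s|\theta|^2>(k+1)t$. The probability of no such atom is at most

$$
\exp\Big\{-\alpha_0\int\log\frac{|\theta|^2}{(k+1)t}\,dG_0\Big\}\le C(kt)^{\alpha_0}.
$$

Conditioning on their absence makes $|\nu'|$ stochastically smaller, and $|\nu'|$ has exponential moments. The total probability is therefore at most $C\sum_{k\ge1}(kt)^{D+\alpha_0}e^{-k}$. ∎

## Appendix 2

### Proof of Theorem 1

Step 1 follows the testing and prior-mass method of Ghosal et al. (2000). The change of measure in Step 2 is a form of the planting argument of Achlioptas & Coja-Oghlan (2008). The truncated second moment in Step 4 is familiar from the study of the random energy model (Derrida, 1981), and Step 5 uses the size-bias characterization of the Dickman law (Arratia et al., 2003).

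Write $Q=(1-|\nu|)Q^0+\nu$, where $\nu=\sum_is_i\delta_{\theta_i}$ is the restriction of $Q$ to $\Theta_1$, and put $J_i=J(s_i,\theta_i)$. Then $Q^0$ is a Dirichlet process on $\Theta_0$ with mass $\alpha_0=\alpha G(\Theta_0)$, independent of $\nu$. By the gamma representation, $\nu$ has density proportional to $(1-|\nu|)^{\alpha_0-1}1_{|\nu|<1}$ relative to the Poisson law with intensity

$$
\Lambda(ds,d\theta)=\alpha s^{-1}ds\,G(d\theta)\quad\text{on }(0,1)\times\Theta_1 .
$$

For each $\theta$, Lemma 1(i) shows that the image of $ds/s$ under $J$ is at most $dJ/J$.

We have $N(Q)\asymp N(Q^0)+|\nu|$. The map $\theta\mapsto K_\theta$ is twice continuously differentiable in $L^2(P_0)$ on $\{\lambda<2\}$, so

$$
F=1+g_0+\sum_is_iK_{\theta_i},\qquad P_0g_0^2\le CN^2. \tag{A8}
$$

Let $R(f)=\prod_{l=1}^n(f/f_0)(w_l)$, and fix $0<\epsilon<1/2$.

**Step 1: localization.** Put

$$
T=\max(nN^2,\max_iJ_i),\qquad\omega_n=n^{-(D+\alpha_0)/2}e^{-\Lambda(J>1)}\ge n^{-C}.
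$$

Lemma 2 and $\Lambda(1<J\le t)\le\alpha\log t$ give

$$
\Pi(T\le t)\le Ct^C\omega_n\qquad(t\ge1). \tag{A9}
$$

Indeed, for $t\le cn$ the event forces $|\nu|\le1/2$, where the density of $\nu$ is bounded, and for larger $t$ the bound is trivial.

By Lemma 2 and Markov's inequality, the set

$$
\mathcal B=\Big\{N(Q^0)\le n^{-1/2},\ \max_iJ_i\le1,\ \sum_iJ_i^{1/2}\le4\alpha\Big\}
$$

has prior mass at least $c\omega_n$. On it $n^{1/2}N+\|F-1\|\le C$, so $nKL(f_0,f)\le C$ by (A3). For every density $f$,

$$
E_0\{\log R(f)\}_-\le nKL(f_0,f)+1. \tag{A10}
$$

Jensen's inequality therefore gives $\Pi(\mathcal B)/\int_{\mathcal B}R\,d\Pi=O_P(1)$.

Call $g$ a bracket for $(s,\theta)$ on $B$ if $e^{-1/L}sK_\theta1_B\le g\le sK_\theta1_B$. The functions $\log(sK_\theta)$ are quadratic polynomials, so they lie in a space of fixed dimension. Lemma 1 and the volume bound for nets in the supremum norm on $B$ give three finite families of brackets:

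| Family | Atoms covered | Set $B$ | Bound on $\log\#\mathcal G_k$ |
|---|---|---|---|
| $\mathcal G_1$ | $J\ge L^2$ | $\Omega$ | $CL$ |
| $\mathcal G_2$ | light, $L^{1/4}\le J\le L^2$ | ball of radius $A^2$ | $CL^{1/8}$ |
| $\mathcal G_3$ | heavy, $(1+\epsilon)L\le J\le L^2$ | $B_\theta$ | $L+CL^{1/8}$ |

The first row uses $|\log(sK_\theta)|\le C(\log n)^2$ on $\Omega$. In every case $nP_0h(g)\ge\{1-o(1)\}J$ and $\|g\|^2\le CJ$.

Let $S(g)=nP_n\log(1+g)-nP_0g$, so that $E_0e^{S(g)}\le1$. Let $\mathcal E$ be the event that $n^{1/2}|(P_n-P_0)M|\le L^{1/32}$ and

$$
S(g)\le\log\#\mathcal G_k+\log L\qquad(g\in\mathcal G_k;\ k=1,2,3).
$$

Then $P_0^n(\mathcal E)\to1$. By (A4),

$$
P_f^n(\mathcal E)\le C_k(n^{1/2}N)^{-k}\quad\text{for every }k,\text{ if }n^{1/2}N\ge L^{1/16}. \tag{A11}
$$

Suppose $Q$ has an atom listed in the table, with bracket $g$. Then $F\ge1+g_0+g$. Using $u-u^2/2\le1-e^{-u}\le u$ and the Cauchy–Schwarz inequality, for $t>0$,

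$$
\begin{aligned}
\log E_fe^{-tS(g)}&\le nP_0[tg-F\{1-(1+g)^{-t}\}]\\
&\le-tnP_0h(g)+Ct^2J+Ct\,n^{1/2}NJ^{1/2}.
\end{aligned}
$$

On $\mathcal E$ we have $S(g)\le nP_0h(g)-\epsilon J/3$. Taking $t=J^{-1/2}$ gives

$$
P_f^n(\mathcal E)\le\exp(C+Cn^{1/2}N-\epsilon J^{1/2}/3). \tag{A12}
$$

If $T>L^2$, use (A12) when $nN^2/T$ is below a small constant and (A11) otherwise. This gives $P_f^n(\mathcal E)=O(T^{-k})$ for every $k$. By (A9),

$$
E_0\Big(1_{\mathcal E}\int_{T>L^2}R\,d\Pi\Big)=o(\omega_n),
$$

and hence $\Pi(T>L^2\mid D_n)=o_P(1)$.

**Step 2: the structure of a posterior draw.** The set

$$
\mathcal A=\{n^{1/2}N(Q^0)\le L^2,\ n^{1/2}|\nu|\le L^2,\ \max_iJ_i\le L^2\}
$$

contains $\{T\le L^2\}$ and $\mathcal B$. Define a reference law $\Pi'$ as follows: $Q^0$ has its prior conditioned on $n^{1/2}N(Q^0)\le L^2$, and $\nu$ is independently Poisson with intensity $\Lambda$ restricted to $\{J\le L^2\}$. On $\mathcal A$, the prior is proportional to $\Pi'$ up to a factor $1+o(1)$. The posterior is therefore within $o_P(1)$ in total variation of the probability measure

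$$
\hat\Pi(dQ)\propto R(f)1_{\mathcal A}(Q)\,\Pi'(dQ).
$$

Since $\Pi'(\mathcal B)\ge L^{-C}$, the reciprocal of the normalizing constant is $O_P(L^C)$. Fubini's theorem and Markov's inequality give, for any $Z=Z(Q,D_n)\ge0$,

$$
\int_{\mathcal A}E_f(Z)\,d\Pi'\ \text{negligible}\quad\Longrightarrow\quad\hat\Pi(Z)=o_P(1). \tag{A13}
$$

Let $I$ index the heavy atoms with $J_i\ge1$. With $\hat\Pi$-probability $1-o_P(1)$, the following hold.

(a) We have $n^{1/2}N\le L^{1/16}$.

(b) Atoms outside $I$ have $J_i\le L^{1/4}$. Atoms in $I$ have $J_i\le(1+\epsilon)L$ and disjoint cells.

(c) For $t=L^{1/4}$, $2L$ and $L^2$, we have $\sum_{J_i\le t}J_i^{1/2}\le t^{1/2}L^{1/8}$.

Each claim follows from (A13). For (a), and for the bounds on light and heavy atoms, take $Z$ to be the indicator of failure times $1_{\mathcal E}$ and use (A11) and (A12). Under $\Pi'$, the expected number of atoms with $J\ge1$ that are neither light nor heavy is at most $CA^{-1}\log L$. By (A5), the expected number of intersecting pairs of cells is also negligible. For (c), the sum $\sum_{J_i\le t}(J_i/t)^{1/2}$ has a bounded exponential moment under $\Pi'$. This last bound also shows that

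$$
\Pi'(n^{1/2}|\nu|>L^2/2)\ \text{is negligible}. \tag{A14}
$$

**Step 3: reduction to a sum of informations.** Suppose (a)–(c) hold, and put

$$
J_+=\sum_{i\in I}J_i,\qquad g=\sum_{i\in I}s_iK_{\theta_i}1_{B_{\theta_i}}.
$$

By (c), $\#I\le\sum_IJ_i^{1/2}\le CL^{5/8}$. Lemma 1 and disjointness of the cells give $nP_0h(g)=J_++o(1)$ and $\|g\|^2\le CJ_+\le CL^{5/4}$. By (A8) and subadditivity, $\|F-1-g\|\le CL^{1/4}$. The last assertion of Lemma 1(iii) gives $\|\bar F-1\|\le CL^{1/4}$, and then (A3) gives $\|(F^*-1)1_\Omega\|\le CL^{1/4}$.

Now

$$
F\log(F/F^*)-F+F^*=h(F-1)-(F-1)\log F^*+(F^*-1-\log F^*).
$$

On $\Omega$, by (A1), this differs from $h(g)$ by at most

$$
\delta\psi(g)+C_\delta\{\psi(|F-1-g|)+\psi(|F^*-1|)\}.
$$

The same holds with $F^*$ replaced by 1. Integrating,

$$
|nKL(f,f^*)-J_+|+|nKL(f,f_0)-J_+|\le C\delta J_++C_\delta L^{1/2}. \tag{A15}
$$

On $\Omega$, for $k\ge2$, we also have $F|\log(F/F^*)|^k\le C_k\{\psi(|F-1|)+\psi(|F^*-1|)\}$. Thus $nP_f|\log(F/F^*)|^k\le C_kL^{5/4}$, and Rosenthal's inequality gives

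$$
P_f^n\{n|\zeta_j(f,P_n)-KL(f,f^*)|>L^{3/4}\}\le C_kL^{-k/8}.
$$

By (A13),

$$
\hat\Pi\{n|\zeta_j(f,P_n)-KL(f,f^*)|>L^{3/4}\}=o_P(1). \tag{A16}
$$

In view of (A15) and (A16), it remains to show that the law of $J_+/L$ under $\hat\Pi$ converges weakly in probability to that of $W_\kappa$.

**Step 4: adding one atom.** Let $\mathcal H$ be the set of $(s,\theta)$ with $\theta$ heavy and $1\le J\le2L$, and let $\mathcal H_\epsilon$ be its subset with $J\le(1-\epsilon)L$. Then $\Lambda(\mathcal H)\le\alpha\log(2L)$.

For $Q\in\mathcal A$ and $(s,\theta)\in\mathcal H$, let $Q^+$ result from adding $s\delta_\theta$ to $\nu$. Its density is $f^+=f+s(k_\theta-f^0)$, where $f^0=\int k_{\theta'}\,Q^0(d\theta')\le2f$. Redefine $g=sK_\theta1_{B_\theta}$, and put

$$
\tilde s=P_0g\le s,\qquad\tilde f=(1-\tilde s)f+f_0g,\qquad\rho^+=\frac{R(f^+)}{R(f)},\qquad\rho=\frac{R(\tilde f)}{R(f)}.
$$

We have $|f^+-\tilde f|\le sk_\theta1_{B_\theta^c}+3sf$ and $\tilde f\ge f/2$. The squared Hellinger distance is at most $\int\min\{|f^+-\tilde f|,(f^+-\tilde f)^2/\tilde f\}$. By (A3), $n$ times this integral is at most $C\|sK_\theta1_{B_\theta^c}\|^2+Cns^2$. The Hellinger bound on the total variation distance between product measures and Lemma 1(iii) show that

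$$
E_f|\rho^+-\rho|\ \text{is negligible}. \tag{A17}
$$

We claim that, uniformly over $Q\in\mathcal A$ and deterministic $0\le\varphi\le1$,

$$
E_f\Big|\int_{\mathcal H_\epsilon}\varphi\,(\rho-1)\,d\Lambda\Big|\ \text{is negligible}. \tag{A18}
$$

Put $u=\tilde f/f-1=g/F-\tilde s$, so that $P_fu=0$. For $0<t\le\eta/2$,

$$
(1+u)^{1+t}\le1+(1+t)u+th(u)+Ct^2\psi(|u|).
$$

Also $h(u)\le h(g/F)+\tilde s^2$ and $Fh(g/F)\le h(g)/\min(F,1)$, and the corresponding inequalities hold for $\psi$. By (A3),

$$
\log E_f\rho^{1+t}\le t\{J+o(1)\}+Ct^2L.
$$

Let $\bar\rho=\rho\,1\{\rho\le e^{(1-\epsilon/2)L}\}$. Taking $t=L^{-1/2}$ shows that, on $\mathcal H_\epsilon$,

$$
1-E_f\bar\rho=E_f(\rho-\bar\rho)\le\delta_n:=Ce^{-\epsilon L^{1/2}/2}.
$$

For two atoms with disjoint cells, $E_f(\rho\rho')=(1-\tilde s\tilde s')^n\le1$, so ${\rm cov}_f(\bar\rho,\bar\rho')\le2\delta_n$. For any two atoms the covariance is at most $e^{(1-\epsilon/2)L}$. By (A5),

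$$
{\rm var}_f\Big(\int_{\mathcal H_\epsilon}\varphi\bar\rho\,d\Lambda\Big)\le C(\log L)^2(\delta_n+A^pe^{-\epsilon L/2}).
$$

This proves (A18).

**Step 5: the limit.** For a Poisson process $\nu$ with intensity $\Lambda$ and $\Psi\ge0$, the Mecke formula (Last & Penrose, 2017, Theorem 4.1) states that

$$
E\sum_i\Psi(s_i,\theta_i,\nu)=\int E\Psi(s,\theta,\nu+s\delta_\theta)\,d\Lambda .
$$

We apply it under $\Pi'$. If $Q^+\in\mathcal A$ then $Q\in\mathcal A$, and the converse holds when $n^{1/2}|\nu|\le L^2/2$. Hence (A13), (A14) and (A17) give, uniformly over $0\le\varphi,\Psi\le1$ with $\varphi$ supported on $\mathcal H$,

$$
\hat\Pi\Big\{\Psi(Q)\sum_i\varphi(s_i,\theta_i)\Big\}=\hat\Pi\Big\{\int\Psi(Q^+)\varphi\rho\,d\Lambda\Big\}+o_P(1). \tag{A19}
$$

Let $J_\epsilon$ be the sum of $J_i$ over atoms in $\mathcal H_\epsilon$, and put $\Phi_n(t)=\hat\Pi(e^{-tJ_\epsilon/L})$. In (A19), take $\Psi=e^{-tJ_\epsilon/L}$ and $\varphi=(J/L)1_{\mathcal H_\epsilon}$. By (A18) and (A13),

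$$
-\Phi_n'(t)=\Phi_n(t)\int_{\mathcal H_\epsilon}\frac JL\,e^{-tJ/L}\,d\Lambda+\Delta_n(t).
$$

The bound (A18) is uniform in $t$, so integrating before applying (A13) gives $\int_0^t|\Delta_n|=o_P(1)$ for each fixed $t$. Solving the differential equation,

$$
\Phi_n(t)=\exp\Big\{-\int_{\mathcal H_\epsilon}(1-e^{-tJ/L})\,d\Lambda\Big\}+o_P(1).
$$

Almost every $\theta$ with $\lambda>2$ is eventually heavy. For such $\theta$, regular variation shows that the image of $ds/s$ under $J/L$ converges vaguely to $du/(\gamma u)$, and it is always bounded by $du/u$. Since $1/\gamma=1-1/\lambda$, dominated convergence gives

$$
\Phi_n(t)\to\exp\Big(-\kappa\int_0^{1-\epsilon}\frac{1-e^{-tu}}u\,du\Big)
$$

in probability. Thus $J_\epsilon/L$ has posterior limit $(1-\epsilon)W_\kappa$.

By (b), $J_+=J_\epsilon$ unless an atom lies in $\mathcal W=\mathcal H\cap\{|J/L-1|\le\epsilon\}$. To bound this event, put $\rho_0=\prod_l\{1-\tilde s+g(w_l)\}$, which does not depend on $Q$ and has $E_0\rho_0=1$. By (A3),

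$$
\rho\le(1-n^{-1/3})^{-nP_n(B_*)}\rho_0=\{1+o_P(1)\}\rho_0,
$$

uniformly in $Q\in\mathcal A$ and in the atom. By (A19), the $\hat\Pi$-probability of an atom in $\mathcal W$ is at most

$$
\{1+o_P(1)\}\int_{\mathcal W}\rho_0\,d\Lambda+o_P(1).
$$

The integral has expectation $\Lambda(\mathcal W)\le3\alpha\epsilon$. Hence $\limsup_nE_0\hat\Pi(J_+\ne J_\epsilon)\le3\alpha\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎

## Appendix 3

### Proof of Theorem 2

Put $\alpha'=\alpha$ in case (a) and $\alpha'=\min(\alpha,H-1)$ in case (b). We first show that

$$
\Pi(N\le t)\le Ct^{D+\alpha'}. \tag{A20}
$$

In case (a), this is Lemma 2. In case (b), let $k$ index the largest weight, so that $\pi_k\ge1/H$. The event $N\le t$ confines $\theta_k$ to a ball of radius $Ht$ given the other variables, and requires $\pi_h|\theta_h|^2\le t$ for all $h$. Since $D\ge3$,

$$
\Pi(N\le t)\le Ct^D\chi_H(t),\qquad\chi_H(t)=E\prod_{h\ne k}\min(1,t/\pi_h)^{3/2}.
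$$

We prove $\chi_H(t)\le Ct^{\min(\alpha,H-1)}$ by induction, starting from $\chi_1=1$. Fix the value of $k$ and put $l=H-k$. For $h<k$ we have $\pi_h\ge V_h/H$, which contributes an expected factor at most $Ct$. If $l\ge1$, the later weights are at least $(1-V_k)/H$ times those of an independent stick with $l$ components. By induction they contribute at most

$$
E\min\big[1,\ C\{t/(1-V_k)\}^{3/2+\min(\alpha,l-1)}\big]\le Ct^{\min(\alpha,l)},
$$

because ${\rm pr}(1-V_k\le u)=u^\alpha$ and the inner exponent exceeds $\min(\alpha,l)$. As $k-1+\min(\alpha,H-k)\ge\min(\alpha,H-1)$, summing over $k$ completes the induction.

Let $\omega_n'=n^{-(D+\alpha')/2}$. For fixed $t$, (A4) and (A20) give

$$
\int P_f^n\{n^{1/2}|(P_n-P_0)M|\le t\}\,d\Pi\le C_t\omega_n'.
$$

The event has $P_0^n$-probability at least $1-C/t^2$, so $\int R\,d\Pi=O_P(\omega_n')$.

Now fix a large $t$, and let $\theta^*$ have $b_j=tn^{-1/2}$ and all other coordinates zero. Let $\mathcal B_t$ consist of those $Q$ having an atom of weight at least $1-n^{-1/2}$ within $n^{-1/2}$ of $\theta^*$. In case (b), require also that all $H$ atoms lie in $\Theta_0$. Taking the large atom to be the first, or in case (b) the first or the last, shows that $\Pi(\mathcal B_t)\ge c\omega_n'$.

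For $Q\in\mathcal B_t$ and large $n$, with constants independent of $t$,

$$
F=1+tn^{-1/2}yx_j+O(n^{-1/2})\quad\text{in }L^2(P_0).
$$

Since $E_0(yx_j\mid y,x_{-j})=0$, (A2) and the lower bound in (A3) give $nKL(f_0,f^*)\le C$ and $nKL(f_0,f)\le Ct^2$. Moreover, $(P_f-P_0)(yx_j)\ge t/(2n^{1/2})$. By the Cauchy–Schwarz inequality, the squared Hellinger distance between $f$ and $f_0$ is therefore at least $ct^2/n$, and so $E_0R(f)^{1/2}\le e^{-ct^2}$.

Together with (A10) and Markov's inequality, these bounds show that, for each $Q\in\mathcal B_t$,

$$
e^{-t^3}\le R(f)\le e^{-t}<R(f^*)
$$

with probability at least $1-C/t$. By Fubini's theorem, with probability at least $1-2C/t$ these inequalities hold on at least half the prior mass of $\mathcal B_t$. As $n\zeta_j(f,P_n)=\log R(f)-\log R(f^*)$, on that event

$$
\Pi\{\zeta_j(f,P_n)<0\mid D_n\}\ge ce^{-t^3}\omega_n'\Big/\int R\,d\Pi .
$$

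Since $t$ can be arbitrarily large, the theorem follows. ∎
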